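# HOW FAR CAN THE TERMINALS OF A TWO-SIDED UNIFORM GRID BE MOVED INWARDS?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a grid with $m$ lines and uniform capacity $c$, whose terminals are attached by pendant edges to distinct vertices of the top and bottom lines. Bentz, Costa and Roupin proved that its minimum multicut exceeds its maximum integer multiflow by at most one. We let each terminal move along its column by at most $h$ lines, and determine exactly when this bound survives. If $ch\le\lfloor c/2\rfloor m$, the gap is still at most one. Otherwise, there are instances with an arbitrarily large number $K$ of nets and gap at least $K/(12m)$. The minimum multicut problem remains solvable in linear time for $h\le m/2$, but is NP-hard for $h=\lceil m/2\rceil+1$, for every fixed $m\ge6$. For $c=1$ and any fixed $\varepsilon\in(0,1)$, approximating the maximum integer multiflow within an additive term $K^{1-\varepsilon}$ is NP-hard, even if $h\le m^\varepsilon$.

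**Keywords:** multicut, integer multiflow, grid graph, interior terminals, lower bound.

## 1 Introduction

### 1.1 Multiflows and multicuts in uniform grids

We are given a rectangular grid whose edges all have the same integer capacity $c\ge1$, and $K$ pairs of terminals, called *nets*. The problem MaxIMFUG asks for a largest family of paths, each joining the terminals of a net, that uses each edge at most $c$ times. For $c=1$ it is called MaxEDP. The problem MinMCUG asks for an edge set of least total capacity whose removal separates the terminals of every net. We denote the two optimal values by $\mathrm{IMF}$ and $\mathrm{MC}$. The *gap* is $\mathrm{MC}-\mathrm{IMF}$. No multiflow, even a fractional one, has value greater than $\mathrm{MC}$.

Deciding whether all the nets can be routed by edge disjoint paths is NP-complete in grids [7], even Eulerian ones [9]. Frank [4, 5] settled the *two-sided* case, where the terminals occupy distinct positions on the top and bottom lines. Bentz, Costa and Roupin [1] solved both optimization problems in that case. They showed that the gap is at most one, and zero for even $c$. They also proved that MinMCUG is NP-hard, using an unbounded number of lines and several terminals per vertex.

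Other related hardness results change the graph or the nets. They concern multicuts in stars [6] and in graphs of bounded degree and tree-width [3], disjoint paths in planar graphs with terminals on the outer face [10], and channels with three-terminal nets [8].

The routing theorems behind [1] require the terminals to lie on the outer face, but the optimal multicut found there depends only on their columns. This suggests moving the terminals vertically and asking when that multicut ceases to match the multiflow. The answer turns out to depend on the parity of $c$. The terminals can travel half of the height if $c$ is even, a third if $c=3$, two fifths if $c=5$, and not even one line if $c=1$.

### 1.2 Working with interior terminals

The grid has $m$ lines, numbered from the top, and $n$ columns. The vertex on line $i$ and column $j$ is $(i,j)$. As in [1], grids are *augmented*: each terminal is a separate vertex, belongs to one net, and is attached to the grid by a pendant edge of capacity $c$.

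Every terminal is labelled *upper* or *lower*, and **each column has at most one terminal of each label**. For $0\le h\le m-1$, an instance has *depth at most $h$* if its upper terminals are attached on lines $1,\dots,h+1$ and its lower terminals on lines $m-h,\dots,m$. Depth $0$ is the two-sided case.

A *strip* is the set of $m$ edges between two consecutive columns. A net *crosses* a strip if it has a terminal on each side. The *density* of a set of nets is the largest number of them that cross one strip. By interval colouring, a set of density at most $a\ge1$ splits into $a$ classes of density at most one. We let $\mathcal N^*$ be a largest set of nets of density at most $m$, and put $K^*=|\mathcal N^*|$.

### 1.3 Organization of the paper

Section 2 proves that MinMCUG is NP-hard at depth $\lceil m/2\rceil+1$ for every $m\ge6$. This strengthens the hardness result of [1]: six lines and one terminal per vertex suffice. Section 3 solves MinMCUG up to depth $m/2$.

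Section 4 contains the main result, the exact depth up to which the gap is bounded. Section 5 shows that MaxEDP is NP-hard already at depth $m^\varepsilon$. Two longer proofs are deferred to the appendices.

## 2 Complexity of MinMCUG

### 2.1 High nets, low nets and boxes

Fix $h\ge1$ and put $g=m-h$. In this section, all upper terminals are on line $h+1$ and all lower terminals on line $m$. A *high net* $\{i,j\}$ joins the upper terminals of columns $i$ and $j$, and a *low net* joins two lower terminals.

Suppose that a set of high nets has density at most $a\le h$, and a set of low nets has density at most $g$. Give each colour class of high nets its own line among the first $h$, and each class of low nets its own line among the last $g$. Route each net along its first column, its line and its second column. These paths are edge disjoint, and we call them a *standard routing*.

Let $I$ be an interval of columns avoiding the first and last columns. The *box* over $I$ consists of the vertices $(i,j)$ with $i>h$ and $j\in I$, together with their terminals. Exactly $|I|+2g$ edges leave it.

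### 2.2 The reduction

We start from the following problem.

*Input:* A formula in conjunctive normal form. Each clause has two or three distinct variables, and each variable occurs at most twice positively and at most once negatively.

*Question:* Is the formula satisfiable?

Tovey [12] proved NP-completeness for such clauses with at most three occurrences per variable. Eliminating pure literals and negating variables gives the form above.

Let $m\ge6$, $h=\lceil m/2\rceil+1$ and $g=m-h$, so that $g\ge2$ and $h\ge g+2$. We place side by side one gadget for each variable and one for each clause of size three.

A gadget has columns numbered $-10g,\dots,10g$, three of which are *special*. The other integers are grouped, in increasing order, into consecutive pairs called *cells*. The table specifies the special columns and one cell, which determines all the cells. It also names some intervals.

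| Gadget | Special columns | One cell | Intervals |
|---|---|---|---|
| variable | $1,\ 2,\ 2g+2$ | $\{0,3\}$ | $P=[-2g+2,3]$, $Q=[2g+2,4g+2]$ |
| clause | $-2g-3,\ 0,\ 2g+2$ | $\{1,2\}$ | $L=[-4g-3,-2g-3]$, $M^-=[-2g,0]$, $M^+=[0,2g]$, $R=[2g+1,4g+1]$ |

The *base nets* are the following, whenever both columns belong to the gadget:

- the high nets $\{j,j+2g+1\}$ with $j$ odd;
- the low nets from the right column of a cell to the left column of the $g$-th next cell.

The high base nets have density $g+1$. The low base nets have density $g$, and at most $g-1$ of them cross a strip lying between the two columns of a cell. Let $\beta$ be the total number of base nets.

In a variable gadget, columns $1$ and $2$ represent the positive occurrences and column $2g+2$ the negative one. We add low nets between special columns, called *special nets*. For a clause of size two, one net joins its two occurrence columns. For a clause of size three, three nets match its occurrence columns with the special columns of its gadget.

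**Lemma 1.** *The formula is satisfiable if and only if there is a multicut with at most $\beta$ edges.*

*Proof.* Each interval $I$ of the table consists of $g$ whole cells and some special columns. It has $2g+1$ columns, except for $P$, which has $2g+2$ and starts at an even column. Hence no base net has both ends in $I$. So exactly $|I|+2g$ base nets have an end in $I$, as many as there are edges leaving its box.

In a clause gadget, no base net joins the two intervals of any of the pairs
$$(L,M^+),\qquad (M^-,R),\qquad (L,R).\tag{1}$$
Indeed, at least $g$ whole cells lie between the two intervals, which excludes low nets. A high net would have to be $\{0,2g+1\}$, but $0$ is even.

Assume that the formula is satisfied. Choose $P$ for each true variable and $Q$ for each false one. For each clause of size three, select a true literal, and choose the pair in (1) containing the special columns matched with the other two literals. Delete the edges leaving the boxes over the chosen intervals. Also delete one pendant edge of each base net that has no end in these intervals. This deletes $\beta$ edges and separates all base nets. Every special net has one end in a chosen box and the other in a different gadget, so it is separated too.

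Conversely, let $C$ be a multicut with at most $\beta$ edges. Fix a standard routing of the base nets, with the high nets on lines $2,\dots,g+2$. In each clause gadget, permute the classes so that the low net $\{-3,2g-3\}$ uses line $h+1$. Then $C$ contains exactly one edge of each of these $\beta$ paths, and no other edge. In particular, line $1$ stays connected.

Call column $j$ *live* if $(h+1,j)$ is connected to line $1$ after the deletion of $C$. We make four observations.

(a) *Every high net has a live column.* Its path turns at a vertex that is joined to line $1$ by unused vertical edges, and it is cut on only one side of this vertex.

(b) *No special net joins two live columns.* The lower terminal of a special column $j$ is joined to $(h+1,j)$ by unused edges.

(c) *In a variable gadget, columns $1$ and $2$ are both live or both not live.* Their vertical edges below line $h+1$ are unused. Only $g-1$ low base nets pass between them, so an unused edge on one of the last $g$ lines joins them.

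(d) *Every clause gadget has a live special column.* Suppose that $-2g-3$ and $2g+2$ are not live. By (a), columns $-2$ and $1$ are live. The path of $\{-3,2g-3\}$ visits $(h+1,-2)$, $(h+1,0)$ and $(h+1,1)$ in this order, and is cut only once. So column $0$ is live.

Set a variable to true exactly when its column $1$ is not live. By (c), and by (a) applied to $\{1,2g+2\}$, an occurrence column that is not live represents a true literal. By (b) and (d), every clause has such an occurrence. □

The construction takes polynomial time, and the value of $c$ only scales the cost. We obtain:

**Theorem 1.** *For every fixed $c\ge1$ and $m\ge6$, MinMCUG is NP-hard on instances with $m$ lines and depth at most $\lceil m/2\rceil+1$. This holds even if the terminals are attached to distinct vertices of two lines.*

## 3 Solving MinMCUG up to the middle of the grid

### 3.1 Preliminary results

We use three known results. The first is proved in sections 4.2 and 6 of [1].

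**Theorem 2 (Bentz, Costa and Roupin).** *A two-sided instance has a multicut with $K^*$ edges that consists of whole strips and pendant edges. It can be found in time $O(K+n)$.*

Such a set remains a multicut when terminals move within their columns. Hence, at every depth,
$$\mathrm{MC}\le cK^*.\tag{2}$$

The second result is due to Frank [4, 5]. For this form, see theorem 2 and proposition 2 of [1].

**Theorem 3 (Frank).** *In a two-sided instance with $m$ lines and density $d\le m$, all nets can be routed by edge disjoint paths if (i) the first column has no upper terminal, or (ii) $d=m$ and $m$ is odd.*

**Theorem 4 (Okamura and Seymour [11]).** *Consider a plane graph with integer capacities, and integer demands between vertices of its outer face. Suppose that, at every vertex, the incident capacities and demands have an even sum. If the demands can be routed fractionally, they can be routed integrally.*

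### 3.2 A fractional routing

**Lemma 2.** *An instance of depth at most $h\le m/2$ has a fractional multiflow of value $cK^*$.*

*Proof.* For each net of $\mathcal N^*$ and each line, send $c/m$ units along the first column of the net, that line, and the second column. Horizontal and pendant edges carry at most $c$ units.

Consider a vertical edge between lines $i$ and $i+1$. A terminal of its column contributes $ci/m$ if it is attached below the edge, and $c(m-i)/m$ otherwise. An upper terminal is below the edge only if $i\le h\le m/2$, so it always contributes at most $c(m-i)/m$. Symmetrically, a lower terminal contributes at most $ci/m$. □

**Corollary 1.** *At depth at most $m/2$, we have $\mathrm{MC}=cK^*$, and MinMCUG is solvable in time $O(K+n)$.*

For every even $m\ge6$, theorem 1 shows that one more line of depth makes the problem NP-hard.

## 4 The gap between MinMCUG and MaxIMFUG

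Our main result is the following.

**Theorem 5.** *Let $c\ge1$ and $0\le h\le m-1$.*

1. *If $ch\le\lfloor c/2\rfloor m$, every instance with $m$ lines and depth at most $h$ has gap at most one. The gap is zero if $c$ is even.*
2. *Otherwise, for arbitrarily large $K$, some such instance with $K$ nets has gap at least $K/(12m)$. Its upper terminals are all on line $h+1$, and its lower terminals on line $m$.*

### 4.1 Below the threshold

The next lemma is proved in appendix A, by stacking $c$ two-sided routings.

**Lemma 3.** *Let $b=\lfloor c/2\rfloor$, and consider an instance of depth at most $h$. Suppose that $\mu\ge1$ lines are declared active, with at most $b\mu/c$ of them among the first $h$ lines and at most $b\mu/c$ among the last $h$. Let $\mathcal N'$ be a set of nets of density at most $\mu$. Then $\mathrm{IMF}\ge c|\mathcal N'|$ if $c$ is even, and $\mathrm{IMF}\ge c|\mathcal N'|-1$ if $c$ is odd.*

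Take all lines active and $\mathcal N'=\mathcal N^*$. Together with (2), this gives part 1 of theorem 5.

### 4.2 Above the threshold

Our first example uses a parity argument of the kind found in [1, 4]. In a two-sided grid, parity costs one unit in total. With interior terminals, the obstruction can be repeated along the grid.

**Lemma 4.** *Consider an integer multiflow that sends $c$ units for each net of a set $\mathcal N'$, and nothing else. Suppose that both strips next to column $j$ are crossed by $m$ nets of $\mathcal N'$. Let $e$ be a vertical edge of column $j$ such that all terminals of this column are attached on the same side of $e$. Then $e$ carries an even number of units.*

*Proof.* Every edge of the two strips carries exactly $c$ units. Let $X$ be the part of column $j$ on a side of $e$ without terminals. The total load of the edges leaving $X$ is even, and the horizontal ones contribute $2c|X|$. □

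**Lemma 5.** *If $c$ is odd and $(c-1)m/(2c)<h\le m/2$, there are instances of depth at most $h$, with $K$ arbitrarily large, whose gap is at least $K/(2m)$.*

*Proof.* Take $3m$ columns. For $k=1,\dots,2m$, create a net with an upper terminal at $(h+1,k)$ and a lower terminal at $(m,k+m)$. The density is $m$, and every strip next to a column of $I=[m+1,2m]$ is crossed by $m$ nets.

Suppose that all $2m$ nets receive $c$ units. Each has exactly one terminal in the box over $I$. By lemma 4, each of the $m$ vertical edges leaving this box carries at most $c-1$ units. Therefore
$$2mc\le(c-1)m+2c(m-h).$$
This means $2ch\le(c-1)m$, a contradiction.

Now place $r$ copies side by side, so that $K=2mr$. The argument applies to each copy after the flow of the other copies is discarded. Thus $\mathrm{IMF}\le cK-r$, whereas $\mathrm{MC}=cK$ by corollary 1. □

Beyond the middle, even the fractional equality fails. We use boxes to simulate the familiar example of a star with three leaves and three nets (see [6]).

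**Lemma 6.** *If $h>m/2$, there are instances of depth at most $h$, with $K$ arbitrarily large, in which $\mathrm{MC}$ exceeds the maximum fractional multiflow by at least $c(2h-m)K/(12m)$.*

*Proof.* We use the notions of section 2.1, with $g=m-h$ and $\lambda=2h-m$. A gadget consists of five consecutive groups of columns $O_1,I_1,S,I_2,O_2$. The group $S$ has $\lambda$ columns, and the others have $g$ each. For $a=1,2$ and $1\le k\le g$, join the $k$-th columns of $O_a$ and $I_a$ by one high net and one low net. These are the $4g$ base nets of the gadget. Its box, over $I_1\cup S\cup I_2$, is left by $4g+\lambda$ edges.

Place three gadgets side by side, indexed modulo $3$. For $1\le i\le\lambda$ and each $p$, join the lower terminal of the $i$-th column of $S$ in gadget $p$ to the upper terminal of the corresponding column in gadget $p+1$. There are now $12g+3\lambda\le6m$ nets.

Give length $1/2$ to each edge leaving one of the three boxes, and to the pendant edges in the groups $O_a$. Give length zero to all other edges. Every path joining the terminals of a net has length at least one. So a fractional multiflow has value at most
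$$\frac c2\bigl(3(4g+\lambda)+12g\bigr)=c\left(12g+\frac{3\lambda}{2}\right).$$

Next, take a standard routing of the $12g$ base nets, with the high nets on lines $\lambda+1,\dots,h$. For $1\le i\le\lambda$, let $T_i$ be the tree formed by line $i$ within the three gadgets, the $i$-th column of each group $S$, and their six pendant edges. These trees and the base paths are pairwise edge disjoint. Each tree connects three nets, and none of its edges lies on all three of their paths. So a multicut contains at least two edges of each tree and one of each base path, and costs at least $c(12g+2\lambda)$.

Both bounds add up over copies placed side by side. Each copy has at most $6m$ nets and contributes $c\lambda/2$ to the difference. □

If $ch>\lfloor c/2\rfloor m$ and $h\le m/2$, then $c$ is odd and lemma 5 applies. If $h>m/2$, lemma 6 applies. This completes the proof of theorem 5.

Lemma 3 also limits how much these examples can be improved.

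**Proposition 1.** *Consider an instance of depth at most $h$, and suppose that $t=ch-\lfloor c/2\rfloor m$ is positive. If $c$ is even, the gap is at most $c(2h-m)K/m$. If $c$ is odd and $h\le m/2$, it is at most $2ctK/m+1$.*

*Proof.* For even $c$, let the first $m-h$ and the last $m-h$ lines be active, so that $\mu=2(m-h)$.

For odd $c$, we have $t\le h\le m/2$. If $t=m/2$, the bound follows from (2). Otherwise, let lines $t+1,\dots,m-t$ be active. Then $\mu=m-2t$ and $c(h-t)=\lfloor c/2\rfloor\mu$.

Both choices satisfy the hypothesis of lemma 3. Split $\mathcal N^*$ into $m$ classes of density at most one, and let $\mathcal N'$ be the union of the $\mu$ largest. Then $|\mathcal N'|\ge\mu K^*/m$, and (2) gives the bounds. □

Thus, for even $c$, lemma 6 is optimal within a factor of $12$ at every depth $h>m/2$. For fixed odd $c$, the order $K/m$ in lemma 5 is optimal at the first depth to which that lemma applies, since $t\le c$ there.

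## 5 Complexity of MaxEDP

In this section $c=1$, and $\varepsilon\in(0,1)$ is fixed. Marx [9] proved that the following problem is NP-complete.

*Input:* A rectangular grid $D$ with arcs directed rightwards and downwards, and a list of demands (source, sink). At each vertex, the out-degree minus the in-degree equals the number of sources minus the number of sinks.

*Question:* Can the demands be routed by arc disjoint directed paths?

By lemma 4, a path cannot change lines above or below the terminals of a column lying between two saturated strips. We use these outer parts of the grid as the two pages of a book embedding [2] of a subdivision of $D$.

Let $D$ have $q$ columns and vertices $u_{i,j}$. Subdivide each arc $(u_{i,j},u_{i+1,j})$ by a vertex $w_{i,j}$. Order the vertices as
$$u_{1,1},\dots,u_{1,q},\ w_{1,q},\dots,w_{1,1},\ u_{2,1},\dots,u_{2,q},\ w_{2,q},\dots$$
and rename them $v_1,\dots,v_N$. All arcs go forward, so we may assume that all demands do too. Let $r_t$ be the number of arcs leaving $\{v_1,\dots,v_t\}$, with $r_0=r_N=0$. By the degree condition, exactly $r_t$ demands leave this set.

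Choose an integer $m$, polynomially bounded in the size of $D$, that exceeds $2q$, $q^{1/\varepsilon}$ and the number of arcs.

An arc is *long* if its ends are not consecutive. At most one long arc leaves each vertex. Assign line $j$ to a long arc entering $w_{i,j}$, and line $m-q+j$ to a long arc leaving $w_{i,j}$. The arcs of either kind are nested for fixed $i$, and have disjoint spans for different $i$. Consequently:

- the long arcs leaving $\{v_1,\dots,v_t\}$ have distinct lines;
- the arcs passing strictly over $v_t$ have exactly the first $x_t$ and the last $y_t$ lines, for some $x_t,y_t<q$.

The new grid has $m$ lines and consists of blocks of columns $B_0,\dots,B_{N+1}$. Let $\sigma_t$ be the strip between $B_t$ and $B_{t+1}$. A net *begins* at its left terminal and *ends* at its right one. There are three kinds of nets.

- Each demand $(v_i,v_j)$ gives a *real net* from $B_i$ to $B_j$.
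- For $0\le t\le N$, there are $m-1-r_t$ *fillers* from $B_t$ to $B_{t+1}$.
- The last four columns of each of $B_1,\dots,B_N$ are *exchange columns*. A *link* joins each exchange column to the next one. One more link joins $B_0$ to the first exchange column, and another joins the last one to $B_{N+1}$.

For $1\le t\le N$, equally many real nets and fillers, counted together, end and begin in $B_t$. Pair the ending nets with the beginning ones, and give each pair its own column before the exchange columns. In each column of $B_t$, the beginning net has the upper terminal and the ending net the lower one. The exceptions are the second and fourth exchange columns, where these roles are reversed. The upper terminals of $B_t$ are on line $x_t+1$, and its lower terminals on line $m-y_t$.

Each of $B_0$ and $B_{N+1}$ has $m$ columns, each with a single terminal, which is upper and on line $1$.

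Every strip from $\sigma_0$ to $\sigma_N$ is crossed by exactly $m$ nets, and the others by fewer. The depth is less than $q$. Hence $\mathrm{MC}=K$, by corollary 1. In appendix B we prove:

**Lemma 7.** *All the nets can be routed by edge disjoint paths if and only if the demands of $D$ can be routed. This remains true if columns are added on either side of the grid.*

Let $K_0$ be the number of nets just constructed, and place $r=\lceil K_0^{1/\varepsilon}\rceil$ copies side by side. Then $K=rK_0$ and $r>K^{1-\varepsilon}$. If $D$ is a negative instance, every copy has an unrouted net. This gives:

**Theorem 6.** *Fix $\varepsilon\in(0,1)$ and $c=1$. On instances of depth at most $m^\varepsilon$ with $\mathrm{MC}=K$, it is NP-hard to distinguish $\mathrm{IMF}=K$ from $\mathrm{IMF}<K-K^{1-\varepsilon}$.*

## 6 Conclusion

With at most one upper and one lower terminal per column, the bound of one on the gap holds up to depth $m\lfloor c/2\rfloor/c$. At any greater depth, the gap can grow linearly with the number of nets. The equality between multicut and fractional multiflow holds up to depth $m/2$ and no further. For even $m\ge6$, this is also the last depth at which MinMCUG is polynomial, unless P = NP.

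Some complexity questions remain. For odd $c\ge3$ and below the threshold, we determine $\mathrm{IMF}$ only within one unit. Theorem 6 covers neither constant depth nor capacities $c\ge2$. Finally, for odd $m$, we have not settled MinMCUG at depth $(m+1)/2$.

## A Proof of lemma 3

It suffices to construct walks that respect the capacities, since walks can be shortened to paths.

Create $c\mu$ *tracks*, and assign tracks $(a-1)c+1,\dots,ac$ to the $a$-th active line from the top. For $\ell=1,\dots,c$, *layer* $\ell$ is a grid with $n$ columns whose lines are the tracks $(\ell-1)\mu+1,\dots,\ell\mu$. It carries a two-sided copy of $\mathcal N'$, with the upper terminals on its first track and the lower terminals on its last.

Map the layers to the original grid by sending each track to its line. Each horizontal edge of the grid is the image of at most $c$ layer edges. A vertical layer edge is sent to a segment of its column. We call it *void* if its two tracks have the same line, so that this segment is a single vertex.

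Suppose that each layer has a routing of $\mathcal N'$ that uses every non-void edge at most once. Take the images of these paths, and extend both ends of each along their columns to the true terminals. Horizontal and pendant edges then carry at most $c$ units.

Let $e$ be a vertical edge of the grid, and let $\tau$ be the number of tracks assigned to lines above $e$. Then $f=\lceil\tau/\mu\rceil$ layers begin above $e$, and $f'=\lfloor\tau/\mu\rfloor$ layers end above $e$. The load of $e$ has three parts.

- The images of the layer paths contribute at most $f-f'$. Indeed, only a layer edge between tracks $\tau$ and $\tau+1$ can cover $e$, and it exists exactly when $f-f'=1$.
- The extensions to the upper terminal of the column contribute $c-f$ if it is above $e$, and $f$ otherwise. In the latter case at most $h$ lines are above $e$, so $\tau\le b\mu$ and $f\le b$. Hence
$$f\le c-f-(c-2b).\tag{3}$$
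- The extensions to the lower terminal contribute $f'$ if it is below $e$, and $c-f'$ otherwise. In the latter case $\tau\ge(c-b)\mu$, so $c-f'\le b\le f'$.

The load of $e$ is therefore at most
$$(f-f')+(c-f)+f'=c.\tag{4}$$

It remains to route the layers. Let $d\le\mu$ be the density of $\mathcal N'$.

**Case 1: $c$ is even.** If $d=0$, route each net in its column. If $d=\mu$ is odd, use theorem 3(ii). Otherwise $1\le d\le2r$, where $r=\lfloor\mu/2\rfloor$.

The edges between tracks $2i-1$ and $2i$ are void, and each layer contains $r$ such pairs of tracks. Contract these edges. If the layer has an unpaired first or last track, let its terminals follow their vertical edges to the neighbouring pair. We obtain a two-sided grid with $r$ lines, whose horizontal edges have capacity two and whose other edges have capacity one.

The number of unoccupied terminal positions is even. List them from left to right, and pair them consecutively into auxiliary nets. Each strip is crossed by at most one auxiliary net. Every column now has two terminals, so each strip is crossed by an even number of nets, and hence by at most $2r$.

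Send $1/r$ units of each net along each line, as in lemma 2. Horizontal loads are at most two, and vertical loads at most one. The parity hypothesis of theorem 4 holds at every vertex, so an integer routing exists. Discarding the auxiliary nets gives the required routing of the layer. By (4), $\mathrm{IMF}\ge c|\mathcal N'|$.

**Case 2: $c$ is odd.** If no net of $\mathcal N'$ has an upper terminal in column $1$, theorem 3(i) routes every layer. Otherwise, let $k$ be that net.

In the last layer, route $\mathcal N'\setminus\{k\}$ by theorem 3(i). In each other layer, add an empty column on the left, route all of $\mathcal N'$ by theorem 3(i), and then identify the new column with column $1$. The only edges that may be used twice are the vertical edges of column $1$ in layers $1,\dots,c-1$.

Let $e$ be covered by such an edge. The first term of (4) increases by at most one. We show that the second term decreases by one. If the upper terminal of column $1$ is above $e$, its extension to the last layer would have used $e$, and is now absent. If it is below $e$, it contributes at most $c-f-1$ by (3), because $c-2b=1$.

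All capacities are respected, and only one unit has been omitted. Thus $\mathrm{IMF}\ge c|\mathcal N'|-1$. □

## B Proof of lemma 7

Assume first that all the nets are routed, possibly in a wider grid. In each strip from $\sigma_0$ to $\sigma_N$, each of the $m$ crossing nets uses exactly one edge, and no other net uses any. By lemma 4, for $1\le t\le N$, no vertical edge of $B_t$ above line $x_t+1$ or below line $m-y_t$ is used. So the paths on the first $x_t$ and last $y_t$ lines run straight through $B_t$.

For a long arc $(v_i,v_j)$, one net therefore occupies its line in all of $\sigma_i,\dots,\sigma_{j-1}$. This net is real, since a filler or a link crosses at most one of these strips. Assign the arc to it.

Exactly $r_t$ real nets cross $\sigma_t$, and the long arcs leaving $\{v_1,\dots,v_t\}$ have been assigned to distinct ones. The remaining real nets crossing $\sigma_t$ are as numerous as the arcs from $v_t$ to $v_{t+1}$, so we match them with these arcs. The net of a demand $(v_i,v_j)$ now has exactly one arc leaving $\{v_1,\dots,v_t\}$ for $i\le t<j$, and none for other $t$. Its arcs thus form a directed path from $v_i$ to $v_j$. These paths are arc disjoint.

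Conversely, assume that the demands are routed. Every arc is used, because $r_t$ demands and $r_t$ arcs leave $\{v_1,\dots,v_t\}$. We route the nets from left to right, maintaining the following invariant:

> In $\sigma_t$, the $m$ crossing nets occupy distinct lines. The line of each long arc leaving $\{v_1,\dots,v_t\}$ carries the net whose directed path uses that arc.

In $B_0$, send the $k$-th net down its column to line $k$, and then to the right.

Let $1\le t\le N$. The nets on the first $x_t$ and last $y_t$ lines correspond to arcs passing over $v_t$, and we continue them straight through $B_t$. All other nets arrive on lines of $J=[x_t+1,m-y_t]$. In any column of $B_t$, let the ending net arrive on line $i\in J$. Two moves are available.

- *Replacement.* The ending net follows the column to its terminal, and the beginning net takes line $i$.
- *Exchange.* Suppose that the beginning net has the upper terminal, and let $i'\in J$ with $i'<i$. The beginning net goes down to line $i'$, the net on line $i'$ goes down to line $i$, and the ending net goes down to its terminal. If the beginning net has the lower terminal, the symmetric move is possible for any $i'>i$ in $J$.

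In both moves the vertical segments are edge disjoint, and all other nets continue straight.

Use replacements before the exchange columns. Two consecutive exchange columns have opposite orientations, so they allow the current link either to stay on its line or to trade places with any net on a line of $J$.

If no long arc leaves $v_t$, use replacements throughout. Otherwise, the line of this arc lies in $J$, and its net is on a line of $J$. If the net is not yet on the required line, use the first two exchange columns to bring the link to that line. Then use the last two to exchange the link with the net. This establishes the invariant in $\sigma_t$.

Finally, in $B_{N+1}$, each net follows its line to its own column, and then goes up to its terminal. □
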